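# Output-only identification of generic non-causal systems with random switching modes at the optimal almost sure rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-causal systems with random switching modes (NCS-RSM), whose output is the noisy sum of a causal and an anticausal switched subsystem. Zhang, Yu and Fabiani stated the rate $\mathcal O(\sqrt{\log T/T})$ for their identification, with a proof that uses the true states and modes. Here only the outputs are observed, and the state dimensions and mode counts are unknown. We assume a stationary, mean-square stable system with nondegenerate Gaussian noise, i.i.d. switching and at least two modes in each direction. We also impose explicit regularity conditions, which hold outside a proper algebraic set. Within this class we determine exactly which parameters have the same output law. In particular, one scalar output separates the two time directions. We then construct an expectation-maximization (EM) type estimator whose almost sure error is of exact order $\sqrt{\log\log T/T}$, and we compute the constant. No estimator based on the outputs has a smaller constant, except on a null set of parameters. The guarantees are statistical, and the estimator is not claimed to run in polynomial time.

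## 1. Introduction

Some signals are driven from both ends of the time axis. Descriptor systems, for instance, split into one recursion that runs forward and another that runs backward [2]. When each recursion also switches at random among several modes, one obtains the NCS-RSM model of Zhang, Yu and Fabiani [1].

An observer of such a system sees only a sum. The modes are hidden, the states are hidden, and nothing in the data labels a component as causal or anticausal. Without switching, these labels cannot be recovered in general, since a stationary scalar Gaussian process has the same law in both time directions. A convergence theorem for this model must therefore begin by showing that the parameters are determined at all.

### 1.1. Literature review

The closest result is [1, Theorem 1]. It states strong consistency of a hard-assignment EM algorithm, with rate $\mathcal O(\sqrt{\log T/T})$ for the system matrices and $\mathcal O(\log T/T)$ for the covariances. Its proof follows Sayedana et al. [3] and analyzes least squares on the true states, sorted by the true modes. It does not control the error made in reconstructing them.

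Balsells-Rodas et al. [4, 5] prove identifiability of causal switching models with hidden states. Their emission map does not depend on the mode, and in [4] it must be weakly injective. Here the emission switches, and it may map many states to a single output.

Asymptotic normality of the maximum likelihood estimator is known for compact hidden state spaces [6] and, under regularity conditions, for general switching models [7]. An $\mathcal O(\sqrt{\log\log T/T})$ bound for general hidden Markov models, under abstract conditions, appears in [8, Lemma 4.1]. To use results of this type, one must already know that the model is identifiable and that its information is nondegenerate. To our knowledge, neither fact was available for NCS-RSM. Iterated-logarithm lower bounds of minimax type for independent data are given in [9, 10].

We borrow several ideas:

- A windowed E-step is used as an analytical device in [11], and the linearization of EM goes back to [13].
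- Initialization by empirical characteristic functions follows [14].
- Our forgetting argument combines Nummelin splitting with the two-copy, local Doeblin method of Kleptsyna and Veretennikov, as developed in [12].
- Eliminating terms of a functional equation by directional operators is in the spirit of the Darmois–Skitovich theorem [15].
- The covariance ambiguity (3) is a switched form of a classical one in stochastic realization [16].
- Integrating over the parameter to exclude superefficiency is due to Le Cam and Bahadur [17].

### 1.2. Summary of contribution

The following results hold under Standing Assumptions 1 and 2, for parameters that are regular in the sense of Definition 2.

1. The output law determines the state dimensions, the mode counts and both subsystems, up to three explicit transformations. The same is true to first order (Theorem 1).
2. An estimator that uses only the outputs eventually finds the dimensions and mode counts. It obeys an exact law of the iterated logarithm and a central limit theorem (Theorem 2). It needs no initial guess and no bound on the parameters.
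3. Its almost sure constant is optimal at almost every parameter (Theorem 3). In particular, the covariance rate $\mathcal O(\log T/T)$ cannot be attained from the outputs, except on a null set.

### 1.3. Paper organization

Section 2 presents the model and settles its identifiability. Section 3 introduces the method, and Section 4 gives its details and the convergence theorems. Section 5 contains two examples. All proofs are in Appendix A.

*Notation:* $|\cdot|$ is the Euclidean or spectral norm and $\|\cdot\|_q$ is the $L^q$ norm. $X^+$ is the pseudoinverse, and $\mathrm d\nu$ is the Jacobian of a map $\nu$. For an integer interval $I$, the vector $y_I$ stacks $y(t)$, $t\in I$. The positive constants $C,c,\epsilon$ may change from line to line. We put $r_T=\sqrt{2\log\log T/T}$.

## 2. Mathematical formulation

### 2.1. System model description

For $t\in\mathbb Z$, let
$$
\begin{aligned}
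x_c(t)&=A_c(s_c(t))\,x_c(t-1)+v_c(t),\\
x_a(t)&=A_a(s_a(t))\,x_a(t+1)+v_a(t),\\
y(t)&=C_c(s_c(t))\,x_c(t)+C_a(s_a(t))\,x_a(t)+v_m(t).
\end{aligned}\tag{1}
$$
For $\kappa\in\{c,a\}$ we have $x_\kappa(t)\in\mathbb R^{n_\kappa}$ and $s_\kappa(t)\in\{1,\dots,m_\kappa\}$, while $y(t)\in\mathbb R^{n_y}$. We set $n=n_c+n_a$ and call $(n_c,n_a,m_c,m_a)$ the *orders*. A *letter* is a value of $s(t)=(s_c(t),s_a(t))$, and a *word* is a finite string of letters.

**Standing Assumption 1.** We have $n_c,n_a,n_y\ge1$ and $m_c,m_a\ge2$. The sequences $s_c$ and $s_a$ are independent and i.i.d., with $\mathbb P[s_\kappa(t)=i]=\pi_i^\kappa>0$. Given the modes, the noises are independent, centered and Gaussian, with positive definite covariances $\Sigma_c(s_c(t))$, $\Sigma_a(s_a(t))$ and $\Sigma_m$.

**Standing Assumption 2.** Both maps $\mathcal A_\kappa(X)=\sum_i\pi_i^\kappa A_\kappa(i)XA_\kappa(i)^\top$ have spectral radius less than one. The states are the stationary solutions obtained by iterating (1).

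**Remark 1.** For these stationary solutions, the spectral condition is equivalent to the average stability assumed in [1]. By the ergodic theorem, average stability means $\mathbb E|x_\kappa(0)|^2<\infty$. This expectation equals $\sum_{j\ge0}\operatorname{tr}\mathcal A_\kappa^j(\sum_i\pi_i^\kappa\Sigma_\kappa(i))$, which is finite exactly under the spectral condition. Individual modes may be unstable, and the output need not have a fourth moment.

The parameter $\theta$ lists the free entries of all $\pi_i^\kappa$, $A_\kappa(i)$, $C_\kappa(i)$, $\Sigma_\kappa(i)$ and $\Sigma_m$. For fixed orders it ranges over an open subset of a Euclidean space.

### 2.2. Problem statement

We want to estimate the orders and $\theta$ from $y(1),\dots,y(T)$. Some changes of $\theta$ cannot be seen in the output.

**Definition 1.** Two parameters are *equivalent* if they are related by the following operations, applied to each subsystem separately: a relabeling of the modes, a change of basis
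$$
(A_\kappa(i),C_\kappa(i),\Sigma_\kappa(i))\mapsto(SA_\kappa(i)S^{-1},\,C_\kappa(i)S^{-1},\,S\Sigma_\kappa(i)S^\top),\tag{2}
$$
and a *shift* that preserves positive definiteness,
$$
\Sigma_\kappa(i)\mapsto\Sigma_\kappa(i)+X_\kappa-A_\kappa(i)X_\kappa A_\kappa(i)^\top,\qquad X_\kappa=X_\kappa^\top,\quad C_\kappa(i)X_\kappa=0\ \text{ for all }i.\tag{3}
$$

To state the regularity conditions, fix an interval $I=(t_0,t_1]$ and a word $w$ on it. On the event $s_I=w$,
$$
y_I=O_w\beta_I+\zeta_I,\qquad \beta_I=(x_c(t_0),x_a(t_1+1)),\qquad \zeta_I\sim\mathcal N(0,\Gamma_w).\tag{4}
$$
Here $\zeta_I$ is linear in the noises on $I$, and $\beta_I$ is independent of the modes and noises on $I$. The $t$-th block row of $O_w=[O_w^c\ \ O_w^a]$ is
$$
[\,C_c(w_t)A_c(w_t)\cdots A_c(w_{t_0+1})\quad C_a(w_t)A_a(w_t)\cdots A_a(w_{t_1})\,].
$$
Let $G_w$ be the cross-covariance of $(x_c(t_1),x_a(t_0+1))$ with $y_I$ when $\beta_I=0$. Also put
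$$
H_\kappa(i)=C_\kappa(i)A_\kappa(i),\quad \bar P_\kappa=\mathbb E[x_\kappa(0)x_\kappa(0)^\top],\quad P_\kappa(i)=A_\kappa(i)\bar P_\kappa A_\kappa(i)^\top+\Sigma_\kappa(i),
$$
and let $\ell=2n$ and $L=(4n+1)\ell$.

**Definition 2.** A parameter is *regular* if the following hold for both values of $\kappa$ and all $i\ne i'$.

- **(R1)** $A_\kappa(i)$ is invertible, $\pi_i^\kappa\ne\pi_{i'}^\kappa$, $C_\kappa(i)\ne C_\kappa(i')$ and $H_\kappa(i)\ne H_\kappa(i')$. The matrix stacking $C_\kappa(1),\dots,C_\kappa(m_\kappa)$ has rank $\min(n_\kappa,m_\kappa n_y)$.
- **(R2)** $P_\kappa(i)-P_\kappa(i')$ is invertible. The matrix $A_\kappa(i)$ and the first row of $H_\kappa(i)-H_\kappa(i')$ form an observable pair.
- **(R3)** $[O_w\ \ G_w^\top]$ has rank $2n$ for every word $w$ of length $\ell$.
- **(R4)** If two words $w,\tilde w$ of length $L$ differ at more than $4n$ sites, then
$$
\operatorname{rank}\begin{bmatrix}\Gamma_w-\Gamma_{\tilde w}&[O_w\ O_{\tilde w}]\\ [O_w\ O_{\tilde w}]^\top&0\end{bmatrix}>4n .
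$$

The *normal form* $\nu(\theta)$ of a regular parameter is computed in each subsystem in three steps. First, sort the modes by decreasing probability. Second, choose the basis in which the observability matrix of the pair in (R2), for $(i,i')=(1,2)$, is the identity. Third, apply the shift that maximizes $\sum_i\log\det\Sigma_\kappa(i)$.

**Lemma 1.** For all orders and every $n_y$, the regular parameters form an open set that is invariant under equivalence. Its complement lies in the zero set of a nonzero polynomial. The map $\nu$ is well defined and smooth, and two regular parameters are equivalent if and only if their normal forms agree. The normal forms of given orders make up a smooth manifold.

Let $\mathcal M$ be the disjoint union of these manifolds over all orders. For a finitely supported sequence $u$, put $\phi_\theta(u)=\mathbb E_\theta\cos(\sum_tu_t^\top y(t))$. The output law is symmetric, so $\phi_\theta$ determines it.

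**Theorem 1.** Let Standing Assumptions 1 and 2 hold, and let $\theta,\theta'$ be regular, possibly of different orders.

1. They have the same output law if and only if they are equivalent.
2. If a direction $e$ satisfies $\partial_e\phi_\theta(u)=0$ for all $u$, then $\mathrm d\nu(\theta)e=0$.

The object to be estimated is therefore a point of $\mathcal M$.

## 3. An EM method based on the outputs alone

Put $b_t=(x_c(t),x_a(t+1))$ and $z_t=(b_{t-1},s(t),b_t,y(t))$. When $s(t)=(i,j)$, time $t$ contributes to the complete-data log-likelihood the term
$$
\begin{aligned}
\lambda_t(\theta)={}&\log(\pi_i^c\pi_j^a)+\log\mathcal N(x_c(t);A_c(i)x_c(t-1),\Sigma_c(i))\\
&+\log\mathcal N(x_a(t);A_a(j)x_a(t+1),\Sigma_a(j))\\
&+\log\mathcal N(y(t);C_c(i)x_c(t)+C_a(j)x_a(t),\Sigma_m).
\end{aligned}
$$
We can write $\lambda_t(\theta)=\eta(\theta)^\top\tau_t$ with $\eta$ smooth. Each entry of $\tau_t$ is a mode indicator times a monomial of degree at most two in $(b_{t-1},b_t,y(t))$.

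Consider the window $I=[t-k,t+k]$ and a trial parameter $\vartheta$. Let $\mathbb Q_{\vartheta,t}$ be the law on hidden paths $(s_I,b_{t-k-1},\dots,b_{t+k})$ whose density is proportional to $\exp\sum_{t'\in I}\lambda_{t'}(\vartheta)$. This is the smoother with a flat prior on the two incoming states. Our surrogate objective is
$$
Q(\theta,\vartheta)=\sum_{t=k+1}^{T-k}\mathbb Q_{\vartheta,t}[\lambda_t(\theta)],\qquad k=\lceil\log_2T\rceil^3 .\tag{5}
$$

For the initialization, list the finitely supported rational sequences on the positive integers as $u^1,u^2,\dots$, with $u^j$ supported in $[1,j]$. Set
$$
d_T(\vartheta)=\sum_{j\ge1}2^{-j}\Big|\frac1T\sum_{t=0}^{T-j}\cos\big((u^j)^\top y_{(t,t+j]}\big)-\phi_\vartheta(u^j)\Big| .
$$
Fix compact sets $\mathcal M_1\subset\mathcal M_2\subset\cdots$ with union $\mathcal M$.

> **Algorithm 1.**
>
> **Initialization:** Find the least $i$ with $\min_{\mathcal M_i}d_T\le T^{-1/2}\log^2T$. Let $\theta^0$ be a measurably chosen minimizer on $\mathcal M_i$.
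>
> **Iteration** $j=0,\dots,\lceil\log T\rceil-1$:
> 1. **E-step:** Compute $Q(\cdot,\theta^j)$ from (5).
> 2. **M-step:** Let $\theta^{j+1}$ be its maximizer.
>
> **Output:** $\hat\theta_T=\nu(\theta^{\lceil\log T\rceil})$. If some step is undefined, return a fixed point of $\mathcal M$.

**Lemma 2.** Let $\theta\in\mathcal M$ generate the data. Almost surely, $\theta^0$ has the orders of $\theta$ for all large $T$, and $|\theta^0-\theta|=\mathcal O(T^{-1/2}\log^2T)$.

## 4. Implementation details and convergence

### 4.1. The E-step

Given the word on the window, $\mathbb Q_{\vartheta,t}$ is Gaussian with a block tridiagonal precision matrix. The E-step is therefore a finite sum of Gaussian integrals.

At the true parameter $\theta$, define
$$
g_t=\nabla\lambda_t(\theta),\qquad \bar g_t=\mathbb E[g_t\mid y_{\mathbb Z}],\qquad \mathbf J=\mathbb E[g_0g_0^\top],\qquad \mathbf F=\sum_{t\in\mathbb Z}\mathbb E[\bar g_0\bar g_t^\top].
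$$
The matrices $\mathbf J$ and $\mathbf F$ measure the information per sample in the complete data and in the outputs. Let $\mathcal H_k$ be the $\sigma$-field generated by $y_{\mathbb Z}$ and the $b_t$ with $t\le-k-1$ or $t\ge k$.

**Lemma 3.** Let $\theta$ be regular and write $\mathbb Q=\mathbb Q_{\theta,0}$. There are $C,c>0$ such that the following hold for $k\ge\ell$, with $\delta_k=Ce^{-c\sqrt k}$.

(a) $\|\mathbb Q[g_0]-\bar g_0\|_2\le\delta_k$. Also $\|\mathbb E[g_0\mid\mathcal H]-\bar g_0\|_2\le\delta_k$ whenever $\sigma(y_{[-k,k]})\subset\mathcal H\subset\mathcal H_k$.

(b) The series for $\mathbf F$ converges absolutely, $0\preceq\mathbf F\preceq\mathbf J$, $\mathbf J\succ0$, and $\ker\mathbf F\subset\ker\mathrm d\nu(\theta)$.

(c) $|\mathbb E\,\mathbb Q[\tau_0]-\mathbb E\tau_0|\le\delta_k$ and $\big|\mathbb E\sum_{|t|\le k}\operatorname{Cov}_{\mathbb Q}(g_0,g_t)-(\mathbf J-\mathbf F)\big|\le\delta_k$.

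### 4.2. The M-step

As in [1], the maximization is a switching least-squares problem. Write $\langle f\rangle=\sum_t\mathbb Q_{\vartheta,t}[f(z_t)]$ and $1_i=1\{s_c(t)=i\}$. Then
$$
\pi_i^c=\frac{\langle1_i\rangle}{\langle1\rangle},\qquad A_c(i)=\langle1_i\,x_c(t)x_c(t-1)^\top\rangle\,\langle1_i\,x_c(t-1)x_c(t-1)^\top\rangle^{-1},
$$
and $\Sigma_c(i)$ is the weighted mean of the outer products of the residuals. The anticausal update uses $x_a(t+1)$ as regressor. The output matrices and $\Sigma_m$ come from a single regression of $y(t)$ on all the vectors $1\{s_\kappa(t)=i\}x_\kappa(t)$.

Define
$$
\Omega(\theta)=\mathrm d\nu(\theta)\,\mathbf F^+\,\mathrm d\nu(\theta)^\top .
$$
By Lemma 3(b), $a^\top\Omega a>0$ unless $a$ is orthogonal to the tangent space of $\mathcal M$ at $\theta$. We can now state the main result.

**Theorem 2.** Let Standing Assumptions 1 and 2 hold, and let the data come from a regular parameter with normal form $\theta$. Almost surely, $\hat\theta_T$ has the true orders for all large $T$. For every vector $a$,
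$$
\limsup_{T\to\infty}\frac{|a^\top(\hat\theta_T-\theta)|}{\sqrt{2\log\log T/T}}=\sqrt{a^\top\Omega(\theta)a}\qquad\text{a.s.}
$$
Moreover, $\sqrt T(\hat\theta_T-\theta)$ converges in distribution to $\mathcal N(0,\Omega(\theta))$.

**Theorem 3.** Let Standing Assumptions 1 and 2 hold, and fix the orders and a vector $a$. Let $\gamma_T$ be any measurable real function of $y(1),\dots,y(T)$. For almost every $\theta\in\mathcal M$ of these orders, with respect to volume on $\mathcal M$,
$$
\limsup_{T\to\infty}\frac{|\gamma_T-a^\top\theta|}{\sqrt{2\log\log T/T}}\ge\sqrt{a^\top\Omega(\theta)a}\qquad\mathbb P_\theta\text{-a.s.}
$$

**Remark 2.** The map $\nu$ leaves $\Sigma_m$ unchanged, so the constant is positive for every entry of $\Sigma_m$. This excludes the rate $\mathcal O(\log T/T)$ at almost every parameter. In [1], that rate is obtained by comparing the estimate with the empirical covariance of the realized noise.

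**Remark 3.** Algorithm 1 differs from the hard-assignment algorithm of [1], about which we make no claim. Our E-step sums over $(m_cm_a)^{2k+1}$ words, which is quasi-polynomial in $T$. Our initialization is a global search.

## 5. Examples

The two examples are analytical. They explain the restrictions in Theorem 1.

### 5.1. Example 1: The direction of time

Let $n_c=n_a=n_y=1$ and $m_c=m_a$. Exchanging the parameters of the two subsystems reverses the output in time.

Suppose that all modes within each subsystem coincide and that $A_c\ne A_a$. The output is then Gaussian, and the exchange preserves its law. No estimator based on the outputs is consistent at both parameters, so stability alone cannot suffice.

At a regular parameter, Theorem 1 shows that the exchange alters the output law unless the two subsystems are equivalent to each other.

### 5.2. Example 2: A threshold for the covariances

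Let $n_y=1$, $m_c=2$ and $n_c=3$. Choose $v\ne0$ with $C_c(1)v=C_c(2)v=0$. The shift with $X_c=\epsilon vv^\top$ changes the causal covariances and preserves the output law.

In general, the shifts of a regular subsystem have dimension $d(d+1)/2$, where $d=\max(n_\kappa-m_\kappa n_y,0)$. Its covariances are therefore identifiable up to basis and labels if and only if $n_\kappa\le m_\kappa n_y$. All the other parameters are identifiable up to basis and labels in every dimension.

## 6. Conclusion

For regular, stable, Gaussian NCS-RSM with at least two modes in each direction, the outputs determine both subsystems up to the equivalence of Definition 1. A windowed EM method recovers them at the almost sure rate $\sqrt{\log\log T/T}$, with a constant that is optimal almost everywhere. We have not treated irregular parameters, non-Gaussian noise or efficient computation.

## Appendix A. Technical proofs

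### A.1. Preliminaries

We use four standard facts.

**(F1)** A stationary, irreducible, aperiodic Markov chain with a geometric drift toward a small set is geometrically $\beta$-mixing ([18, Ch. 15], [19]).

**(F2)** Let $f\in L^q$ with $q>2$, and let $\beta$ be the mixing coefficient between $\sigma(f)$ and a $\sigma$-field $\mathcal F$. Then $\|\mathbb E[f\mid\mathcal F]-\mathbb Ef\|_2\le C\beta^{1/2-1/q}\|f\|_q$ [19].

**(F3)** If the partial sums of a stationary sequence satisfy $\|S_N\|_2\le v\sqrt N$ for all $N$, then $\|\max_{N\le2^m}|S_N|\|_2\le(m+1)v2^{m/2}$. This is the Rademacher–Menshov inequality, proved by dyadic decomposition.

**(F4)** Let $X_t$ be a centered, stationary, ergodic $L^2$ sequence and $\mathcal F_t$ a stationary filtration. Suppose that $\|\mathbb E[X_t\mid\mathcal F_0]\|_2$ and $\|X_0-\mathbb E[X_0\mid\mathcal F_t]\|_2$ are summable over $t\ge0$. Then $X_t$ is a stationary martingale difference plus an $L^2$ coboundary (Gordin). It satisfies the central limit theorem and the law of the iterated logarithm, with variance $\lim_N N^{-1}\|S_N\|_2^2$ [20, Ch. 5].

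*Moments and mixing.* By Standing Assumption 2, the $L^2$ norm of a product of $j$ random matrices $A_\kappa$ decays geometrically in $j$, locally uniformly in $\theta$. Fix $j$ for which this norm is below one. It stays below one for a slightly larger exponent, and submultiplicativity gives geometric decay for that exponent too. Hence there are $q'>q>2$ with $z_t\in L^{q'}$ and $g_t\in L^q$.

The chain $(s_c(t),x_c(t))$ has a positive continuous transition density. It has the drift function $1+x^\top Vx$, where $V-\sum_i\pi_i^cA_c(i)^\top VA_c(i)=\mathrm{Id}$. The same holds for the time-reversed anticausal chain. Mixing coefficients are invariant under time reversal and subadditive over independent processes. By (F1), $z_t$ is geometrically $\beta$-mixing.

*Derivatives.* Write each noise as $\Sigma^{1/2}$ times a standard Gaussian vector. A finite vector $Z$ of states and outputs is then a series. Its terms at lag $j$, and their parameter derivatives at fixed modes, have $L^2$ norm $\mathcal O(\rho^j)$ with $\rho<1$, locally uniformly in $\theta$. Truncating at lag $j$, differentiating, and letting $j\to\infty$ gives
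$$
\partial_e\mathbb E\cos(u^\top Z)=-\mathbb E[u^\top\dot Z\sin(u^\top Z)]+\sum_t\mathbb E\big[\cos(u^\top Z)\,\partial_e\log(\pi^c_{s_c(t)}\pi^a_{s_a(t)})\big].\tag{6}
$$
Here a dot denotes $\partial_e$. Successive truncations of the derivative differ by $\mathcal O(j\rho^j)$, so the expectation is $C^1$ in $(\theta,u)$. The same holds with the indicator of a finite mode pattern inserted.

Now split $\dot Z$ according to the time at which the parameter is perturbed. This writes (6) as an absolutely convergent sum, whose $t$-th term is the derivative under a perturbation at time $t$ alone. Such a perturbation changes only the transition density $e^{\lambda_t}$. Therefore
$$
\partial_e\phi_\theta(u)=\sum_t\mathbb E[\cos(u^\top y)\,e^\top g_t]=\sum_t\mathbb E[\cos(u^\top y)\,e^\top\bar g_t].\tag{7}
$$

*Observability.* By (R3) and the invertibility of the $A_\kappa(i)$, every regular parameter has the following property:
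$$
\text{if } O_w\beta \text{ vanishes on } \ell \text{ consecutive sites, then } \beta=0.\tag{8}
$$

### A.2. Proof of Lemma 1

Regularity consists of finitely many conditions, each saying that one of finitely many rational functions of $\theta$ is nonzero. This gives openness. For the algebraic claim, it suffices to exhibit one parameter for each condition separately.

This is immediate for (R1) and for the observability in (R2). At $A_\kappa(i)=0$ we have $P_\kappa(i)=\Sigma_\kappa(i)$, which handles the rest of (R2). At the same point $\Gamma_w$ is block diagonal, and its blocks can be made different for different letters. Then $\operatorname{rank}(\Gamma_w-\Gamma_{\tilde w})>4n$ in (R4).

For (R3), make all modes equal. Take identity covariances, diagonal $A_c,A_a$ with $n$ distinct entries $\alpha_i\in(0,1)$, and output matrices whose first rows are all ones. On the first output, the columns of $[O_w\ G_w^\top]$ span the sequences $\alpha_i^{t}$ and $\alpha_i^{-t}$, $1\le t\le2n$. These are independent by the Vandermonde determinant.

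Invariance under relabeling and (2) is clear. A shift adds $X_\kappa$ to every $P_\kappa(i)$. It subtracts $O_w\operatorname{diag}(X_c,X_a)O_w^\top$ from $\Gamma_w$, and it changes $G_w^\top$ by a matrix with columns in the range of $O_w$. None of this affects (R1)–(R4).

Consider the third step of the normal form, say for $\kappa=c$. The feasible shifts form an open convex set. A recession direction $X$ satisfies $X\succeq A_c(i)XA_c(i)^\top$ for all $i$. Hence $X\succeq\mathcal A_c^j(X)\to0$, so $X\succeq0$. For every product $\Phi$ of the $A_c(i)$,
$$
0=C_c(i)XC_c(i)^\top\succeq C_c(i)\Phi X\Phi^\top C_c(i)^\top\succeq0 .
$$
Thus $O_w^cX=0$ for all $w$, and $X=0$ by (8). The feasible set is therefore bounded, and distinct shifts give distinct covariances. The objective has negative definite Hessian and tends to $-\infty$ at the boundary, so its maximizer is unique. By (R1), the space of shifts varies smoothly with $\theta$. The implicit function theorem then shows that $\nu$ is smooth.

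After the first two steps, equivalent parameters differ only by a shift, and the third step makes them equal. The converse holds because $\nu(\theta)$ is equivalent to $\theta$. Finally $\nu\circ\nu=\nu$, and the image of a smooth idempotent map is a submanifold, with tangent space $\operatorname{range}\mathrm d\nu$ [21, §5]. ∎

### A.3. Proof of Theorem 1

Given the modes, the output is centered Gaussian. By telescoping, a shift adds $X_\kappa$ to the conditional covariance of every $x_\kappa(t)$. Since $C_\kappa(i)X_\kappa=0$, no conditional output covariance changes. Equivalent parameters therefore have the same output law.

For the converse, we first recover the joint law of outputs and modes. Primes refer to $\theta'$. Let $\psi$ be the characteristic function of $\beta_I$ and $\pi_w$ the probability of the word $w$. By (4),
$$
\phi_\theta(u)=\sum_wf_w(u),\qquad f_w(u)=\mathbb E[\cos(u^\top y_I)1\{s_I=w\}]=\pi_we^{-u^\top\Gamma_wu/2}\psi(O_w^\top u).
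$$
Put $K_w=\ker O_w^\top$. For $h\in K_w$, the operator $D_{w,h}=\partial_h+h^\top\Gamma_wu$ annihilates $f_w$.

Form a graph whose vertices are the words on $I$ of both models, each with its own $\Gamma$ and $K$. Two vertices $v,w$ are *linked* if
$$
h^\top(\Gamma_v-\Gamma_w)\tilde h=0\qquad\text{for all }h\in K_v,\ \tilde h\in K_w .
$$
Let $\mathcal V_w$ be the space of distributions $f$ such that, for each $h\in K_w$, some power of $D_{w,h}$ annihilates $f$.

**Lemma 4.** Each $\mathcal V_w$ is closed under differentiation and under multiplication by polynomials. If $F_w\in\mathcal V_w$ and $\sum_wF_w=0$, then the sum over each connected component of the graph is zero.

*Proof.* Let $E$ be a partial derivative or multiplication by a coordinate, and let $D=D_{w,h}$. The commutator $[D,E]$ is a scalar, so $D^{j+1}E=ED^{j+1}+(j+1)[D,E]D^j$. This proves the first claim. Thus $\mathcal V_w$ is a module over the algebra of differential operators with polynomial coefficients.

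Suppose the sum $F$ over some component is nonzero. It lies in the sum of the $\mathcal V_v$ over that component, and also in the sum of the $\mathcal V_w$ over the other vertices. The cyclic module generated by $F$ has a simple quotient $\mathcal U$. A simple subquotient of a finite sum of modules is a subquotient of one summand. Hence $\mathcal U$ is a subquotient of both $\mathcal V_v$ and $\mathcal V_w$, for some unlinked $v,w$.

Choose $D=D_{v,h}$ and $\tilde D=D_{w,\tilde h}$ with $\mu=[D,\tilde D]=h^\top(\Gamma_w-\Gamma_v)\tilde h\ne0$. Every element of $\mathcal U$ is annihilated by a power of each. Take $f\ne0$ in $\mathcal U$ with $Df=0$, and the least $j\ge1$ with $\tilde D^jf=0$. Then $0=D\tilde D^jf=j\mu\tilde D^{j-1}f\ne0$, a contradiction. ∎

We need a locality property. Let $J\subset I$ be an interval, and extend $h\in K_{w|J}$ by zero. Then $h^\top y_I=h^\top\zeta_J$ involves only the noises on $J$, so $h\in K_w$. Write $G_{w|J}h=(\xi_c,\xi_a)$. Taking covariances with $h^\top\zeta_J$ shows the following.

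- On $J$, the vector $\Gamma_wh$ equals $\Gamma_{w|J}h$.
- To the right of $J$, it is the noise-free causal output started from $\xi_c$.
- To the left of $J$, it is the noise-free anticausal output started from $\xi_a$.

By the first item, linked words remain linked when restricted to a subinterval.

Let $\bar n,\bar\ell,\bar L$ be the larger of the values for the two models, and put $B=\bar\ell+(\bar n+1)\bar L$.

**Lemma 5.** Let $w,\tilde w$ be words of the same model that are linked to a common vertex. Then they agree outside the first and last $B$ sites.

*Proof.* Denote the common vertex by $w'$ and mark its data with primes. It may belong to either model. Put $\Delta=\Gamma_w-\Gamma_{\tilde w}$. Subtracting the two link relations gives
$$
\Delta h\in\operatorname{range}O'_{w'}\qquad\text{for all }h\in K_w\cap K_{\tilde w}.\tag{9}
$$
So the quadratic form $\Delta$ has rank at most $n'$ on $K_w\cap K_{\tilde w}$.

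After the first $\ell'$ sites, take $n'+1$ consecutive intervals of length $L$. Suppose the two words differ at more than $4n$ sites in each. On one such interval, the rank in (R4) equals $2\operatorname{rank}[O_w\ O_{\tilde w}]\le4n$ plus the rank of the form $\Delta$ on $K_w\cap K_{\tilde w}$. Each interval therefore supports a vector $h_i\in K_w\cap K_{\tilde w}$ with $h_i^\top\Delta h_i\ne0$. Different intervals involve independent noises, so $h_i^\top\Delta h_j=0$ for $i\ne j$. This contradicts the rank bound.

One of the intervals thus has at most $4n$ disagreements. It contains an interval $J$ of length $\ell$ on which $w=\tilde w$. By (R3), for every $\xi_c$ there is $h\in K_{w|J}$ with $G_{w|J}h=(\xi_c,0)$. By locality, $\Delta h$ vanishes on $J$ and to its left, in particular on the first $\ell'$ sites. Then (9) and (8) give $\Delta h=0$.

So, to the right of $J$, the two words produce the same noise-free causal output from every state $\xi_c$. The $H_c(i)$ are distinct and the $A_c(i)$ are invertible. By induction, the causal modes agree to the right of $J$. The time-reversed argument treats the anticausal modes. ∎

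Now assume $\phi_\theta=\phi_{\theta'}$.

**Step 1: the two mode sequences determine each other.** By Lemma 4, $\sum f_w=\sum f'_{w'}$ on each component. Setting $u=0$ shows that every component contains words of both models.

Put $p=2B$, and let $I^-$ be $I$ with $p$ sites removed from each end. We claim that all $\theta$-words in a component agree on $I^-$. Every vertex is linked to itself. By Lemma 5, adjacent words of the same model agree after $B$ sites are removed from each end. A run of $\theta'$-words along a path therefore has a single restriction to that smaller interval. Applying Lemma 5 there, to the two $\theta$-words that bound the run, proves the claim. The same holds for $\theta'$-words.

For $|I|=2p+1$, let $\Psi(w)$ be the central letter of the $\theta'$-words in the component of $w$, and define $\Psi'$ symmetrically. Apply these maps to sequences through sliding windows. Paths restrict to paths. Hence, on any longer $I$, words $w,w'$ in one component satisfy $w'=\Psi w$ and $w=\Psi'w'$ on $I^-$.

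Sum the component identities over the components with prescribed restrictions to $I^-$, and let $I$ increase to $\mathbb Z$. This shows that $(y,s,\Psi s)$ under $\theta$ has the law of $(y,\Psi's',s')$ under $\theta'$. We may therefore realize both models on one probability space, with the same output and with $s'=\Psi s$ and $s=\Psi's'$.

**Step 2: the two time directions separate.** Let $I=(t_0,t_1]$ have length at least $\bar\ell$, and put $w=s_I$ and $w'=s'_I$. Then
$$
\mathbb E[y_Iy_I^\top\mid s]=\Gamma_w+O_w^c\Pi_cO_w^{c\top}+O_w^a\Pi_aO_w^{a\top}.
$$
Here $\Pi_c$ is the conditional covariance of $x_c(t_0)$ and depends only on letters up to $t_0$. The matrix $\Pi_a$ is that of $x_a(t_1+1)$ and depends only on letters after $t_1$. Since $s$ and $s'$ generate the same $\sigma$-field, this expression equals its primed version.

The objects $w,w',\Pi_a,\Pi'_a$ are functions of $(s(t))_{t>t_0-p}$. Condition on these letters and on $s_c(t_0-p)=i$, and subtract the results for $i=1$ and $i=2$. We get
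$$
O_w^c\,\Phi\,(P_c(1)-P_c(2))\,\Phi^\top O_w^{c\top}=O'^c_{w'}\,Y\,O'^{c\top}_{w'}
$$
for an invertible product $\Phi$ and some matrix $Y$. By (R2) and (8), the left side has the same range as $O_w^c$. Exchanging the two models gives the reverse inclusion, so
$$
\operatorname{range}O_w^c=\operatorname{range}O'^c_{w'} .\tag{10}
$$
Both sides depend on finitely many letters, so (10) holds for every sequence $s$. The same is true for the anticausal parts. In particular $n_c=n'_c$ and $n_a=n'_a$.

**Step 3: $\Psi$ acts letter by letter.** Suppose that $s$ and $\tilde s$ agree up to time $t$. On a long interval ending at $t$, their images $w',\tilde w'$ share the first $\ell$ letters. By (10), $O'^c_{w'}$ and $O'^c_{\tilde w'}$ have the same range. Their first $\ell$ block rows are equal and form an injective matrix, so the two matrices are equal. Since the $H'_c(i)$ are distinct, induction gives $s'_c(t)=\tilde s'_c(t)$.

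Suppose instead that $s$ and $\tilde s$ agree from time $t$ on. Use a long interval starting at $t$, and parametrize the common range by the final state. The block rows become $C'_c(w'_j)A'_c(w'_{j+1})^{-1}\cdots A'_c(w'_{t_1})^{-1}$. The last $\ell$ of them agree, so the two matrices again agree. Since the $C'_c(i)$ are distinct, backward induction gives $s'_c(t)=\tilde s'_c(t)$.

Splicing two sequences at time $t$ now shows that $s'_c(t)$ depends only on $s(t)$. The same holds for $s'_a(t)$, and for $\Psi'$. Hence $\Psi$ is induced by a bijection of letters. We use it to index both models by the same letters.

**Step 4: the system matrices.** For $|w|\ge\ell$, (10) gives $O_w^c=O'^c_wS_w$. The matrix $S_w$ is invertible and depends only on the first $\ell$ letters. Write $A_c(v)$ for the ordered product along a word $v$. The last $|w|$ block rows for the concatenation $vw$ give
$$
S_wA_c(v)=A'_c(v)S_{vw}.\tag{11}
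$$
For $|v|=\ell$ we have $S_{vw}=S_v$, so $S_w=S$ does not depend on $w$. For a single letter $v$, (11) gives $A'_c(v)=SA_c(v)S^{-1}$. The first block row then gives $C'_c(v)=C_c(v)S^{-1}$. The anticausal case is the same.

The output matrices distinguish the modes. Hence the bijection of letters is a product of a causal and an anticausal relabeling, and it preserves probabilities by Step 1. After relabeling and (2), the two models differ only in their noise covariances.

**Step 5: the covariances.** Let $\delta$ denote the difference between the two models. Output second moments given any set of letters agree. Given $s_I=w$, conditioning further on $s_c(t_0)=i$ changes the second moment of $y_I$ by $O_w^c(P_c(i)-\bar P_c)O_w^{c\top}$. Hence $\delta P_c(i)=\delta\bar P_c=:X_c$ for every $i$. This means
$$
\delta\Sigma_c(i)=X_c-A_c(i)X_cA_c(i)^\top,
$$
and likewise for the anticausal part. The conditional covariance of each $x_\kappa(t)$ thus changes by $X_\kappa$.

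Consider $\delta\,\mathbb E[y(t)y(0)^\top\mid s_{[0,t]}]=0$ for $t\ge1$. Fix the anticausal modes, let $s_c(0)=i$, and let the intermediate causal modes be $1$. Subtracting the cases $s_c(t)=1$ and $s_c(t)=2$ gives
$$
(H_c(1)-H_c(2))\,A_c(1)^{t-1}X_cC_c(i)^\top=0\qquad(t\ge1).
$$
By (R2), $C_c(i)X_c=0$. Similarly $C_a(i)X_a=0$. The moment at lag zero then gives $\delta\Sigma_m=0$. This proves part 1.

**Step 6: the first-order statement.** Suppose $\partial_e\phi_\theta=0$, so that $\sum_w\dot f_w=0$. Each $\dot f_w$ is a sum of polynomials times functions $e^{-u^\top\Gamma_wu/2}\chi(O_w^\top u)$ with $\chi$ continuous. Hence $\dot f_w\in\mathcal V_w$. Apply Lemmas 4 and 5 to the graph of $\theta$ alone, on arbitrarily long intervals. They give
$$
\partial_e\mathbb E[\cos(u^\top y)1\{s_J=v\}]=0
$$
for every interval $J$, word $v$ and finitely supported $u$.

Setting $u=0$ gives $\dot\pi^c=\dot\pi^a=0$. Next replace $u$ by $\epsilon u$ in (6), divide by $\epsilon^2$ and let $\epsilon\to0$. By dominated convergence, all output second moments given finitely many letters have derivative zero. In particular, $O_w^c(P_c(1)-P_c(2))O_w^{c\top}$ has derivative zero.

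Multiply that derivative by $h\in\ker O_w^{c\top}$. By (R2) and (8), $\dot O_w^{c\top}h=0$ when $|w|\ge\ell$. So $\dot O_w^c=O_w^cZ_w$, where $Z_w$ depends only on the first $\ell$ letters. The analogue of (11) is
$$
Z_wA_c(v)+\dot A_c(v)=A_c(v)Z_{vw}.
$$
As in Step 4, $Z_w=Z$ is constant, $\dot A_c(i)=A_c(i)Z-ZA_c(i)$ and $\dot C_c(i)=C_c(i)Z$. This is the tangent of (2) along $S=\exp(-\epsilon Z)$.

Subtract that tangent and its anticausal counterpart from $e$. What remains changes only the covariances. Step 5 is linear in them, so it applies with $\delta$ equal to the derivative in the remaining direction. That direction is therefore the tangent of a shift. Since $\nu$ is constant under (2) and (3), we conclude that $\mathrm d\nu(\theta)e=0$. ∎

### A.4. Proof of Lemma 2

By mixing, the centered sum of $N$ consecutive terms $\cos((u^j)^\top y_{(t,t+j]})$ has $L^2$ norm at most $C\sqrt{jN}$. By (F3),
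$$
\big\|\max_{T\le2^m}T\,d_T(\theta)\big\|_2\le Cm2^{m/2}.
$$
Chebyshev's inequality and the Borel–Cantelli lemma give $d_T(\theta)=o(T^{-1/2}\log^2T)$ almost surely.

Choose $i$ with $\theta\in\mathcal M_i$, and put $d(\vartheta)=\sum_j2^{-j}|\phi_\vartheta(u^j)-\phi_\theta(u^j)|$. For large $T$, we have $\theta^0\in\mathcal M_i$ and $d(\theta^0)\le2T^{-1/2}\log^2T$. The function $d$ is continuous, and by Theorem 1 its only zero in $\mathcal M$ is $\theta$. By compactness, $\theta^0\to\theta$, and the orders are eventually correct.

It remains to show that $d(\vartheta)\ge c|\vartheta-\theta|$ for $\vartheta\in\mathcal M$ near $\theta$. Otherwise there are $\vartheta_j\to\theta$ in $\mathcal M$ with $d(\vartheta_j)/|\vartheta_j-\theta|\to0$, whose directions converge to a unit vector $e$. Then $\partial_e\phi_\theta(u)=0$ for rational $u$, and by continuity for all $u$. Theorem 1 gives $\mathrm d\nu(\theta)e=0$. But $\nu(\vartheta_j)=\vartheta_j$ gives $\mathrm d\nu(\theta)e=e$, a contradiction. ∎

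### A.5. Proof of Lemma 3

**Step 1: moment bounds.** Let $I=[-k,k]$, and let $\vartheta$ lie in a small neighborhood of $\theta$. For a hidden path, let $\varepsilon_t$ stack the three residuals in (1), computed and standardized under $\vartheta$. Put
$$
\mathcal E=\sum_{t\in I}|\varepsilon_t|^2,\qquad Y=1+\max_{t\in I}|y(t)| .
$$
Let $J\subset I$ be an interval of length $\ell$ containing $t$. By (4) and (8), uniformly over words,
$$
|b_{t-1}|+|b_t|\le C\sum_{t'\in J}\big(|y(t')|+|\varepsilon_{t'}|\big).\tag{12}
$$

For a fixed word, $\mathcal E$ is quadratic in the states. By (12) with $y=0$, its Hessian has eigenvalues in $[1/C,C]$. So $\mathbb Q_{\vartheta,0}$ is well defined. Let $\mathcal E_{\min}$ be the minimum of $\mathcal E$ over all words and states, and $\mathcal E^*$ its value on the true path. Gaussian integration and summation over words show that the total mass of $e^{-\mathcal E/4}$ is at most $C^ke^{-\mathcal E_{\min}/4}$. That of $e^{-\mathcal E/2}$ is at least $C^{-k}e^{-\mathcal E_{\min}/2}$. The remaining factors of the density lie in $[C^{-k},C^k]$. Hence
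$$
\mathbb Q_{\vartheta,0}[e^{\mathcal E/4}]\le C^ke^{\mathcal E^*/4},\qquad\text{and so}\qquad\mathbb Q_{\vartheta,0}[\mathcal E^j]\le C_j(k+\mathcal E^*)^j\quad(j\ge1).\tag{13}
$$
Inequality (12) also gives, for $t\in I$,
$$
|\nabla\lambda_t(\vartheta)|\le C(1+\mathcal E)Y,\qquad|\tau_t|+|\nabla^2\lambda_t(\vartheta)|\le C(1+\mathcal E)Y^2 .\tag{14}
$$

Now take $\vartheta=\theta$, so that $\mathcal E^*$ is chi-square with $\mathcal O(k)$ degrees of freedom. Let $\xi$ be the true hidden path. Draw $\tilde\xi$ from $\mathbb Q$, independently of the true hidden process given $y_{\mathbb Z}$. By (13), (14) and Hölder's inequality, on either path $\|g_t\|_q$ and $\|\tau_t\|_{q/2}$ are bounded by a polynomial in $k$.

**Step 2: exchanging the two paths.** Call $t\in I$ *good* if $y(t),b_{t-1},b_t,\tilde b_{t-1},\tilde b_t$ all have norm at most $R$. We claim that, for large $R$, at most $k/16$ sites are not good, except with probability $\delta_k$.

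Fix a small $\epsilon$ and choose $R_0$ with $\mathbb P[|z_0|>R_0]<\epsilon$. Split $I$ into arithmetic progressions of step $\lceil\sqrt k\rceil$. By $\beta$-mixing, the $z_t$ along each progression are within $Ce^{-c\sqrt k}$ of an independent sample in total variation. By Hoeffding's inequality, at most $2\epsilon|I|$ sites have $|z_t|>R_0$, except with probability $\delta_k$.

By (13), $\mathcal E(\tilde\xi)\le Ck$ except with probability $e^{-k}$. After enlarging $R_0$, at most $\epsilon|I|$ sites then have $|\tilde\varepsilon_t|>R_0$. By (12), every site farther than $\ell$ from both exceptional sets is good for a suitable $R$. Taking $\epsilon$ small proves the claim.

The weight $W_t=\exp(\lambda_t(\xi)+\lambda_t(\tilde\xi))$, evaluated at $\theta$, is bounded above. At good sites it is at least a constant $\omega>0$. Given both paths, *mark* each good site independently with probability $\omega/W_t$. Let $j$ be $\lfloor k/2\rfloor$ or $\lfloor k/4\rfloor$, and let $\mathcal S$ be the event that both $[-2j,-j)$ and $(j,2j]$ contain a mark. Then $\mathbb P[\mathcal S^c]\le\delta_k$.

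Given $\mathcal H_k$, the pair of paths has density proportional to $\prod_{t\in I}W_t$, with the two end values of $\xi$ fixed. Restrict to the event that the outermost marks in the two ranges are $t_1<0<t_2$. This replaces $W_{t_1}$ and $W_{t_2}$ by $\omega$ times the indicator of a good site, and leaves the factors between them unchanged.

The resulting density is invariant under exchanging $b_{t_1},\dots,b_{t_2-1}$ and $s(t_1+1),\dots,s(t_2-1)$ between the two paths. Therefore
$$
\mathbb E\big[(f(\xi)-f(\tilde\xi))\,\chi\,1_{\mathcal S}\mid\mathcal H_k\big]=0\tag{15}
$$
whenever the terms are integrable, $f$ is a function of $(z_t)_{|t|\le j}$, and $\chi$ is a function of $y_{\mathbb Z}$ and $(\tilde z_t)_{|t|>2j}$. In each use below, Step 1 and Hölder's inequality bound the contribution of $\mathcal S^c$ by $\delta_k$.

**Step 3: part (a).** Take $j=\lfloor k/2\rfloor$, $\chi=1$ and $f=g_t$ with $|t|\le k/2$. Then (15) gives $\|\mathbb E[g_t\mid\mathcal H_k]-\mathbb Q[g_t]\|_2\le\delta_k$. The variable $\mathbb Q[g_t]$ is a function of $y_I$. So the bound persists when $\mathcal H_k$ is replaced by any $\sigma$-field between $\sigma(y_I)$ and $\mathcal H_k$, including $\sigma(y_{\mathbb Z})$. This proves (a), and also
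$$
\|\mathbb Q[g_t]-\bar g_t\|_2\le\delta_k\qquad(|t|\le k/2).\tag{16}
$$

**Step 4: part (b).** By (a), $\bar g_0$ is within $\delta_k$ in $L^2$ of $\mathbb E[g_0\mid y_{[-k,k]}]$, which is centered and bounded in $L^q$. With (F2), this gives $|\mathbb E\bar g_0\bar g_t^\top|\le Ce^{-c\sqrt{|t|}}$. It also verifies the hypotheses of (F4) for $\bar g_t$ and the filtration of the outputs.

The causal part of $g_t$ is a martingale difference. The anticausal part is a reversed martingale difference, independent of the causal one. Given all states and modes, the measurement parts are independent and centered. Hence the $g_t$ are uncorrelated, and conditional Jensen applied to $\sum_{t=1}^Ng_t$ gives $0\preceq\mathbf F\preceq\mathbf J$.

The matrix $\mathbf J=-\mathbb E\nabla^2\lambda_0(\theta)$ is the information of two multinomial laws and of the Gaussian regressions in Section 4.2. Their regressors have positive definite second moments, so $\mathbf J\succ0$.

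Suppose $\mathbf Fe=0$. Then $\|\sum_{t=1}^Ne^\top\bar g_t\|_2=o(\sqrt N)$. The centered sum of $N$ consecutive time shifts of $\cos(u^\top y)$ has $L^2$ norm $\mathcal O(\sqrt N)$. By (7), the covariance of these two sums, divided by $N$, tends to $\partial_e\phi_\theta(u)$. Hence $\partial_e\phi_\theta=0$, and Theorem 1 gives $\mathrm d\nu(\theta)e=0$.

**Step 5: part (c).** The first bound is (15) with $f=\tau_0$ and $\chi=1$. For $|t|\le k/2$, use $f=g_0g_t^\top$ together with (16). This gives
$$
\mathbb E\operatorname{Cov}_{\mathbb Q}(g_0,g_t)=\mathbf J\,1\{t=0\}-\mathbb E\bar g_0\bar g_t^\top+\mathcal O(\delta_k).
$$
For $|t|>k/2$, take $j=\lfloor k/4\rfloor$, $f=g_0$ and $\chi=(g_t(\tilde\xi)-\mathbb Q[g_t])^\top$. Conditional independence gives $\mathbb E[g_0(\xi)\chi]=0$. So (15) yields $\mathbb E\operatorname{Cov}_{\mathbb Q}(g_0,g_t)=\mathcal O(\delta_k)$. Summing over $t$ completes the proof. ∎

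### A.6. Proof of Theorem 2

All estimates below hold almost surely for large $T$. Define
$$
\bar\tau(\vartheta)=\frac1{T-2k}\sum_{t=k+1}^{T-k}\mathbb Q_{\vartheta,t}[\tau_t],\qquad U(\vartheta)=\mathrm d\eta(\theta)^\top\bar\tau(\vartheta),\qquad\bar U=\frac1T\sum_{t=1}^T\bar g_t .
$$
Thus $U(\vartheta)$ is the average of $\mathbb Q_{\vartheta,t}[g_t]$. By (F4), $\bar U=\mathcal O(r_T)$.

**Step 1: estimates at $\theta$.** Let $f$ be a function of $y_{[-k,k]}$ whose $L^{q/2}$ norm is polynomial in $k$. We claim that its time average differs from its mean by $\mathcal O(T^{-\epsilon})$.

On $2^{m-1}<T\le2^m$ the window is fixed, with $k=m^3$. Truncate $f$ at level $2^{m/4}$. The discarded part has $L^1$ norm at most $m^C2^{-m(q/2-1)/4}$. By mixing and (F3), the maximal centered partial sum of the truncated part has $L^2$ norm at most $m^C2^{3m/4}$. Markov's inequality and the Borel–Cantelli lemma prove the claim.

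The Jacobian $\mathrm dU(\theta)$ is the average of $\sum_{|t'-t|\le k}\operatorname{Cov}_{\mathbb Q_{\theta,t}}(g_t,g_{t'})$. Also $\delta_k$ is smaller than every power of $1/T$. The claim and Lemma 3(c) give
$$
\bar\tau(\theta)=\mathbb E\tau_0+\mathcal O(T^{-\epsilon}),\qquad\mathrm dU(\theta)=\mathbf J-\mathbf F+\mathcal O(T^{-\epsilon}).
$$
By Lemma 3(a) and Borel–Cantelli, replacing each $\mathbb Q_{\theta,t}[g_t]$ by $\bar g_t$ changes $U(\theta)$ by $\mathcal O(1/T)$. Since $\max_{t\le T}|\bar g_t|=o(T^{1/q})$, the $2k$ end terms are negligible. Hence $U(\theta)=\bar U+\mathcal O(T^{-1/2-\epsilon})$.

**Step 2: estimates near $\theta$.** Let $\mathcal B_T$ be the ball of radius $T^{-1/2}\log^3T$ around $\theta$. We have $\max_{t\le T}|z_t|=o(T^{1/q})$, and the noises up to time $T$ are $\mathcal O(\sqrt{\log T})$. So $\mathcal E^*=\mathcal O(k\log T)$, uniformly over windows and over $\vartheta\in\mathcal B_T$.

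Let $Y_t$ be the value of $Y$ for the window centered at $t$. Then $|\vartheta-\theta|Y_t\le1$. Since $|g_t-\nabla\lambda_t(\vartheta)|\le C|\vartheta-\theta||\tau_t|$, the first bound in (14) also holds for $g_t$.

The first derivative of $\mathbb Q_{\vartheta,t}[f]$ in $\vartheta$ is the covariance of $f$ with $\sum_{t'}\nabla\lambda_{t'}(\vartheta)$. The second derivative is the joint cumulant of $f$ with two copies of this sum, plus the covariance of $f$ with $\sum_{t'}\nabla^2\lambda_{t'}(\vartheta)$. By (13) and (14),
$$
|\mathrm d_\vartheta\mathbb Q_{\vartheta,t}[\tau_t]|+|\mathrm d^2_\vartheta\mathbb Q_{\vartheta,t}[g_t]|\le(\log T)^CY_t^3 .
$$
The ergodic theorem gives $\sum_tY_t^2=\mathcal O(kT)$, so $T^{-1}\sum_tY_t^3=\mathcal O(kT^{1/q})$. Since $q>2$, Taylor's formula gives, uniformly on $\mathcal B_T$,
$$
\bar\tau(\vartheta)=\mathbb E\tau_0+\mathcal O(T^{-\epsilon}),\qquad U(\vartheta)=\bar U+(\mathbf J-\mathbf F)(\vartheta-\theta)+\mathcal O(T^{-1/2-\epsilon}).
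$$

**Step 3: the iteration.** The M-step is a smooth function of $\bar\tau$ near $\mathbb E\tau_0$, and it maps $\mathbb E\tau_0$ to $\theta$. So the update $\vartheta_{\rm new}$ of a point $\vartheta\in\mathcal B_T$ equals $\theta+\mathcal O(T^{-\epsilon})$. Its stationarity equation is
$$
0=\mathrm d\eta(\vartheta_{\rm new})^\top\bar\tau(\vartheta)=U(\vartheta)-(\mathbf J+\mathcal O(T^{-\epsilon}))(\vartheta_{\rm new}-\theta).
$$
With $\mathbf R=\mathrm{Id}-\mathbf J^{-1}\mathbf F$, this becomes
$$
\vartheta_{\rm new}-\theta=\mathbf R(\vartheta-\theta)+\mathbf J^{-1}\bar U+\mathcal O(T^{-1/2-\epsilon}).
$$

The matrix $\mathbf R$ is self-adjoint for the inner product given by $\mathbf J$, with spectrum in $[0,1]$. By Lemma 2 and induction, all $N=\lceil\log T\rceil$ iterates stay within $\mathcal O(T^{-1/2}\log^2T)$ of $\theta$, and so inside $\mathcal B_T$. Consequently
$$
\theta^N-\theta=\mathbf R^N(\theta^0-\theta)+\sum_{j<N}\mathbf R^j\mathbf J^{-1}\bar U+\mathcal O(T^{-1/2-\epsilon}).
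$$

The eigenspace of $\mathbf R$ for the eigenvalue $1$ is $\ker\mathbf F$, which $\mathrm d\nu(\theta)$ annihilates by Lemma 3(b). So $\mathrm d\nu(\theta)\mathbf R^j$ decays geometrically. Put $\mathbf B=\sum_{j\ge0}\mathrm d\nu(\theta)\mathbf R^j\mathbf J^{-1}$. Expanding $\nu$ at $\theta=\nu(\theta)$ gives
$$
\hat\theta_T-\theta=\frac1T\sum_{t=1}^T\mathbf B\,\bar g_t+\mathcal O(T^{-1/2-\epsilon}).
$$
Telescoping gives $\mathbf B\mathbf F=\mathrm d\nu(\theta)$. Hence $\mathbf B\mathbf F\mathbf B^\top=\mathbf B\mathbf F\mathbf F^+\mathbf F\mathbf B^\top=\Omega(\theta)$. Both limit statements now follow from (F4). ∎

### A.7. Proof of Theorem 3

We first bound the cost of moving the parameter by $r_Te$.

**Lemma 6.** Let $\theta$ be regular and $e^\top\mathbf Fe<1$. There is an integer $N$ with the following property. As $T\to\infty$ along multiples of $N$, uniformly over events $E\in\sigma(y_{[1,T]})$,
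$$
\mathbb P_{\theta\pm r_Te}[E]\ge\frac{\mathbb P_\theta[E]-o(1)}{\log T}.
$$

*Proof.* Reveal every $N$-th state by setting $\mathcal H=\sigma(y_{\mathbb Z},\,b_{iN}:i\in\mathbb Z)$. Given $\mathcal H$, the hidden paths on the blocks $((i-1)N,iN]$ are independent. The law of each depends only on its own outputs and its two end values.

Let $S_i$ be the sum of $e^\top g_t$ over block $i$. By Lemma 3(a), the norm $\|\mathbb E[S_1\mid\mathcal H]-\sum_{t=1}^Ne^\top\bar g_t\|_2$ is bounded in $N$. Hence
$$
v_N:=N^{-1}\|\mathbb E[S_1\mid\mathcal H]\|_2^2\longrightarrow e^\top\mathbf Fe .
$$
Fix $N$ with $v_N<1$.

Let $\Lambda_i(r)$ be the sum of $\lambda_t(\theta+re)-\lambda_t(\theta)$ over block $i$. For $r=\pm r_T$, the log-likelihood ratio of $(y_{[1,T]},b_0,b_N,\dots,b_T)$ equals
$$
\mathbb E\Big[\sum_i\Lambda_i(r)\,\Big|\,\mathcal H\Big]+\sum_iZ_i(r)+o_{\mathbb P}(1),
$$
where
$$
Z_i(r)=\log\mathbb E[e^{\Lambda_i(r)}\mid\mathcal H]-\mathbb E[\Lambda_i(r)\mid\mathcal H]\ge0 .
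$$
The $o_{\mathbb P}(1)$ term comes from the stationary densities of $x_c(0)$ and $x_a(T+1)$. These are positive and continuous in $\theta$, being Gaussian smoothings of weakly continuous laws.

Expand $\eta$ to second order and apply the $L^1$ ergodic theorem to $\tau_t$. The linear term has $L^2$ norm $\mathcal O(|r|\sqrt T)=o(Tr^2)$. So the first term above equals $-\frac12Tr^2(e^\top\mathbf Je+o_{\mathbb P}(1))$.

The conditional law of a block is a finite Gaussian mixture, and $\Lambda_i(r)$ is quadratic with coefficients $\mathcal O(r)$. Hence $Z_i(r)/r^2\to\frac12\operatorname{Var}(S_i\mid\mathcal H)$ almost surely as $r\to0$. Apply the ergodic theorem to $\inf_{0<|r|\le r_0}Z_i(r)/r^2$, and let $r_0\downarrow0$ by monotone convergence. This gives
$$
\liminf_T\frac{2}{Tr^2}\sum_iZ_i(r)\ge\frac1N\,\mathbb E\operatorname{Var}(S_1\mid\mathcal H)=e^\top\mathbf Je-v_N .
$$
Since $v_N<1$ and $Tr_T^2/2=\log\log T$, the likelihood ratio is at least $1/\log T$ with $\mathbb P_\theta$-probability tending to one. Integrating it over $E$ proves the lemma. ∎

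By Lemma 3(b),
$$
\sqrt{a^\top\Omega(\theta)a}=\sup\{a^\top\mathrm d\nu(\theta)e:\ e^\top\mathbf Fe<1\}.
$$
Suppose the theorem fails on a set of positive volume. By countable decomposition, there is a set $\mathcal D$ of positive volume, with compact closure inside a coordinate ball $\mathcal D'$ of finite volume. There are also a rational vector $e$, rationals $0<c_1<c_2$ and $\alpha>0$, and integers $N,T_0$, such that every $\theta\in\mathcal D$ satisfies the following:

- the conclusion of Lemma 6 holds with $e$ and $N$;
- $a^\top\mathrm d\nu(\theta)e>c_2$;
- the event $E_\theta=\{|\gamma_T-a^\top\theta|\le c_1r_T\text{ for all }T\ge T_0\}$ has $\mathbb P_\theta$-probability at least $\alpha$.

Put $T_j=M^j$ and $\theta_j^\pm=\nu(\theta\pm r_{T_j}e)$. Choose a large multiple $M$ of $N$, and then a large $j_0$ with $T_{j_0}\ge T_0$, so that
$$
|a^\top(\theta_j^\pm-\theta)|\le(c_2-c_1)\,r_{T_i}\qquad\text{for }j_0\le i<j,\ \theta\in\mathcal D .\tag{17}
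$$
For $\vartheta\in\mathcal D'$, let $E_j(\vartheta)$ be the event that $j$ is the first index $i\ge j_0$ with $|\gamma_{T_i}-a^\top\vartheta|>c_2r_{T_i}$. Put $p_j(\vartheta)=\mathbb P_\vartheta[E_j(\vartheta)]$. These events are disjoint, so
$$
\sum_j\int_{\mathcal D'}p_j\le\operatorname{vol}(\mathcal D')<\infty .\tag{18}
$$

Fix $\theta\in\mathcal D$. For large $j$ we have $a^\top(\theta_j^+-\theta_j^-)>2c_2r_{T_j}$. So $\gamma_{T_j}$ is farther than $c_2r_{T_j}$ from at least one of the two values $a^\top\theta_j^\pm$. On $E_\theta$, (17) rules out an earlier exceedance for either of them. Hence $E_\theta\subset E_j(\theta_j^+)\cup E_j(\theta_j^-)$. Since $\nu$ preserves the output law, Lemma 6 gives
$$
\liminf_j\ \log T_j\,\big(p_j(\theta_j^+)+p_j(\theta_j^-)\big)\ge\alpha .
$$

Integrate over $\mathcal D$ and apply Fatou's lemma. The maps $\theta\mapsto\theta_j^\pm$ converge to the identity of $\mathcal M$ in $C^1$ on compact sets. For large $j$ they therefore map $\mathcal D$ injectively into $\mathcal D'$, with Jacobian at least $1/2$. It follows that $\int_{\mathcal D'}p_j\ge c/\log T_j=c/(j\log M)$ for all large $j$. The sum over $j$ diverges, which contradicts (18). ∎
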